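# The Heavy Ball Method and the Limits of Acceleration in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic functions whose condition number $\kappa$ is measured in an arbitrary norm on $\mathbf R^n$. If $D\le\sqrt\kappa$ is the Banach–Mazur distance from this norm to the Euclidean one, a preconditioned heavy ball method converges with the factor $(D\sqrt\kappa-1)/(D\sqrt\kappa+1)$. By a gain margin argument, we show that in every norm, no linear fixed-parameter method with one gradient evaluation per step can reduce the quantity $D\sqrt\kappa$ in this formula by more than $2(D^2-1)$. For every $\kappa\ge2$, every $D\in[1,\sqrt\kappa]$ and every finite horizon, we then construct a high-dimensional norm within distance $D$ of the Euclidean one in which no deterministic first order method improves on this factor over that horizon. The same holds for randomized methods when nonquadratic functions are admitted. For $D=\sqrt\kappa$ the factor is $(\kappa-1)/(\kappa+1)$, so dimension-free acceleration is impossible in general norms. Finally, for every compact convex set of positive definite Hessians, we find the optimal asymptotic rate of linear fixed-parameter methods with an unrestricted number of parallel gradient evaluations.

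## 1 Introduction

Consider the optimization problem $\min_x f(x)$, where $f:\mathbf R^n\to\mathbf R$ is differentiable and satisfies

$$
\frac m2\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\frac L2\|y-x\|^2
\tag{1}
$$

for all $x,y$. Here $\|\cdot\|$ is a known norm and $0<m<L$. We denote this class of functions by $\mathcal F_{m,L}$ and the minimizer by $x^*$, and we write

$$
\kappa=\frac Lm,\qquad \varrho(s)=\frac{s-1}{s+1}.
$$

A quadratic function satisfies (1) exactly when its Hessian belongs to

$$
\mathcal K_{m,L}=\{\Delta=\Delta^T:\ m\|x\|^2\le x^T\Delta x\le L\|x\|^2\ \ \forall x\}.
\tag{2}
$$

For the Euclidean norm $|\cdot|$, the limits of first order methods are well understood. On quadratic functions, gradient descent has the convergence factor $\varrho(\kappa)$, and Polyak's heavy ball method [15] improves it to $\varrho(\sqrt\kappa)$. The latter is optimal when the dimension is large compared with the number of steps [11,13]. Ugrinovskii, Petersen and Shames [18] proved that it is also asymptotically optimal in every fixed dimension, among fixed-parameter methods with scalar coefficients. Their proof rests on the solution of the gain margin problem in [9], a connection developed further in [14,20].

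Much less is known for other norms. Steepest descent still reduces $f(x)-f(x^*)$ by the factor $1-1/\kappa$ at each step. Accelerated methods exist as well, but their guarantees contain an additional constant which depends on the norm [3,12]. For the heavy ball method, the relevant constant is the Banach–Mazur distance to the Euclidean norm [17]. This is the least $D$ for which, after a linear change of coordinates,

$$
|x|\le\|x\|\le D|x|\quad\forall x.
\tag{3}
$$

The set (2) is nonempty if and only if $D\le\sqrt\kappa$; see [4] for a discussion of such restrictions in $\ell_q$ spaces. In the coordinates (3), its members satisfy $mI\le\Delta\le LD^2I$. Hence the heavy ball method, tuned to these bounds, guarantees the factor

$$
\varrho(D\sqrt\kappa)=\frac{D\sqrt\kappa-1}{D\sqrt\kappa+1}.
\tag{4}
$$

This treatment of the norm looks wasteful. Any two matrices in (2) are within a factor $\kappa$ of each other, and yet for $D=\sqrt\kappa$ formula (4) gives no acceleration. The non-Euclidean lower bounds known to us do not decide whether this loss is necessary. Guzmán and Nemirovski [7] consider smooth functions without strong convexity. Dragomir et al. [5] consider Bregman methods under relative smoothness, where the reference geometry need not come from a norm.

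We show that the loss is necessary in two senses.

Theorem 1 concerns every norm and every fixed dimension. It states that no linear fixed-parameter method with one gradient evaluation per step can reduce the argument of $\varrho$ in (4) by more than $2(D^2-1)$. The method may have arbitrary matrix coefficients and any finite memory. The case $D=1$ contains the theorem of [18].

Theorem 2 concerns arbitrary first order methods, including nonlinear and adaptive ones. For $\kappa\ge2$ and a prescribed number of steps, it provides a high-dimensional norm in which the error of any deterministic method on some quadratic function is at least $\frac14\varrho(D\sqrt\kappa)^t\|x^*\|$ at step $t$. A second norm gives the same bound for randomized methods on $\mathcal F_{m,L}$. In particular, the best dimension-free factor which deterministic methods can guarantee for quadratic functions in all norms is exactly $(L-m)/(L+m)$.

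Theorem 3 shows that the restriction to one gradient in Theorem 1 is essential. With sufficiently many parallel evaluations, the optimal asymptotic rate of linear fixed-parameter methods on a compact convex set of Hessians depends only on the largest ratio between two of its members.

Our proof of Theorem 1 couples two families of scalar gain margin problems through the contact points of an optimal ellipsoid. The proof of Theorem 2 places Nesterov's tridiagonal quadratic function on the paths of a tree. The resulting Hessians can have Euclidean condition number close to $\kappa^2$ while staying within a factor $\kappa$ of one another.

## 2 Lower bound on the convergence rate of fixed-parameter methods in an arbitrary norm

A linear fixed-parameter method with $p$ gradient evaluations per step is a system of Luré type,

$$
X_{t+1}=AX_t+\sum_{i=1}^pB_i\nabla f(C_iX_t),\qquad x_t=C_1X_t.
\tag{5}
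$$

The state has an arbitrary finite dimension. The real matrices $A,B_i,C_i$ may depend on the class of functions, but not on $f$ or $t$. Since past gradients can be stored in the state, the case $p=1$ includes the methods of [18] and their preconditioned versions, with $x_t$ the point where the gradient is evaluated.

**Definition 1.** Let $\mathcal K$ be a nonempty compact set of positive definite matrices. The *worst-case root-convergence factor* of the method (5) on $\mathcal K$ is the supremum of
$$
\limsup_{t\to\infty}\|x_t-x^*\|^{1/t}
$$
over all initial states and all quadratic functions with Hessian in $\mathcal K$. Its infimum over all methods (5) is denoted by $r_p(\mathcal K)$.

In this section, $D$ is the Banach–Mazur distance, $D\le\sqrt\kappa$, and the coordinates are chosen so that (3) holds. By scaling $f$, we take $L=1$ and $m=1/\kappa$. Define

$$
\sigma=\frac D{\sqrt\kappa}\in(0,1],\qquad \Lambda=\sigma+(1-\sigma)D^2\ge1,
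$$

and the two sets of contact points

$$
\mathcal U=\{u:|u|=1,\ \|u\|=D\},\qquad \mathcal V=\{v:|v|=1,\ \|v\|=1\}.
$$

Both are nonempty because $D$ is minimal. For $|e|=1$, let $\Delta(e,\lambda)=\sigma I+(\lambda-\sigma)ee^T$.

**Lemma 1.** *The set $\mathcal K_{m,L}$ contains $\Delta(u,\lambda)$ for $u\in\mathcal U$, $\lambda\in[\sigma^2,\Lambda]$, and it contains $\Delta(v,\lambda)$ for $v\in\mathcal V$, $\lambda\in[\sigma^2/\Lambda,1]$.*

*Proof:* By (3), the condition $\Delta\ge\sigma^2I$ implies the lower bound in (2), and $\Delta\le I$ implies the upper bound. Since $\mathcal K_{m,L}$ is convex, it remains to check the upper bound for $\Delta(u,\Lambda)$ and the lower bound for $\Delta(v,\sigma^2/\Lambda)$. Let $\|\cdot\|_*$ be the dual norm. By (3), $\|g\|_*\le1$ implies $|g|\le D$.

Choose $g$ with $\|g\|_*=1$ and $g^Tu=\|u\|=D$. Since $|g|\le D$, we have $g=Du$. Thus $D|u^Tx|\le\|x\|$ for all $x$, and

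$$
x^T\Delta(u,\Lambda)x=\sigma|x|^2+(1-\sigma)D^2(u^Tx)^2\le\|x\|^2.
$$

The matrix $\Delta=\Delta(v,\sigma^2/\Lambda)$ has the inverse $\sigma^{-1}I+(1-\sigma)\kappa vv^T$. If $\|g\|_*\le1$, then $|g^Tv|\le1$, and so

$$
g^T\Delta^{-1}g\le D^2/\sigma+(1-\sigma)\kappa=\kappa.
$$

The Cauchy–Schwarz inequality gives $(g^Tx)^2\le\kappa\,x^T\Delta x$. Maximizing over $g$ completes the proof. $\Box$

We can now state the first main result.

**Theorem 1.** *Let $\|\cdot\|$ be any norm on $\mathbf R^n$, let $D$ be its Banach–Mazur distance to the Euclidean norm, and let $\kappa\ge D^2$. Then*

$$
\varrho\left(D\sqrt\kappa-\frac{2(D^2-1)}{1+D/\sqrt\kappa}\right)\le r_1(\mathcal K_{m,L})\le\varrho(D\sqrt\kappa).
\tag{6}
$$

*In particular, for every fixed norm, $1-r_1(\mathcal K_{m,L})\sim2/(D\sqrt\kappa)$ as $\kappa\to\infty$.*

The proof uses a property of optimal ellipsoids which goes back to Ader [1]; see Grundbacher and Kobos [6] for general dimension. A short proof is given in Appendix A.

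**Lemma 2.** *The convex hulls of $\{uu^T:u\in\mathcal U\}$ and $\{vv^T:v\in\mathcal V\}$ have a common point.*

*Proof of Theorem 1:* The upper bound is (4). For the lower bound, consider a method (5) with $p=1$ whose worst-case factor is less than some $\rho\in(0,1)$. It suffices to show that $\rho$ is at least the left-hand side of (6). Let $\Omega=\{w\in\mathbf C:|w|<1/\rho\}$.

Apply the method to $f(x)=\frac12x^T\Delta x-b^Tx$ with $X_0=0$. For small $w$,

$$
(1-w)\sum_{t\ge0}x_tw^t=G_\Delta(w)b,
$$

where

$$
G_\Delta=(I+G\Delta)^{-1}G,\qquad G(w)=-wC_1(I-wA)^{-1}B_1.
$$

The left-hand side equals $x^*+(1-w)\sum_t(x_t-x^*)w^t$, and $b$ is arbitrary. Therefore, for every $\Delta\in\mathcal K_{m,L}$, the real rational matrix $G_\Delta$ is analytic in $\Omega$ and

$$
G_\Delta(0)=0,\qquad G_\Delta(1)=\Delta^{-1}.
\tag{7}
$$

For $|e|=1$, put $\tau_e(w)=e^TG_{\sigma I}(w)e$. Suppose that $\Delta(e,\lambda)\in\mathcal K_{m,L}$ for all $\lambda\in[\lambda_1,\lambda_2]$. The identity $G_\Delta-G_{\Delta'}=G_\Delta(\Delta'-\Delta)G_{\Delta'}$ yields

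$$
\bigl(1+(\lambda-\sigma)\tau_e\bigr)\bigl(1-(\lambda-\sigma)e^TG_{\Delta(e,\lambda)}e\bigr)=1.
$$

Both factors are analytic in $\Omega$. Hence the first has no zeros there for any $\lambda\in[\lambda_1,\lambda_2]$. This is a scalar gain margin condition. It implies that

$$
h_e=\frac{1+(\lambda_2-\sigma)\tau_e}{1+(\lambda_1-\sigma)\tau_e}
\tag{8}
$$

is analytic in $\Omega$ and omits $(-\infty,0]$, since no convex combination of the numerator and the denominator vanishes. By (7), $h_e(0)=1$ and $h_e(1)=\lambda_2/\lambda_1$.

As in [9], we pass to the square root. The function $\sqrt{h_e}$ has positive real part in $\Omega$ and is real on the real axis. Harnack's inequality, in its conformally invariant form, gives

$$
\sqrt{\frac{h_e(w_2)}{h_e(w_1)}}\le\frac{E(w_2)}{E(w_1)},\qquad E(w)=\frac{1+\rho w}{1-\rho w},
\tag{9}
$$

for $0\le w_1\le w_2\le1$.

Regard the fraction (8) as a function of the real variable $\tau_e$. It is nondecreasing on the interval where its numerator and denominator are both positive. By continuity, this interval contains $\tau_e(w)$ for all $w\in[0,1]$. It also contains $1/(2\sigma)$, where the fraction equals $(\sigma+\lambda_2)/(\sigma+\lambda_1)$.

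We now couple the scalar problems. Let $Z$ be the common point from Lemma 2. Since $\operatorname{tr}Z=1$, the function $\operatorname{tr}(ZG_{\sigma I}(w))$ equals $0$ at $w=0$ and $1/\sigma$ at $w=1$. Hence it equals $1/(2\sigma)$ at some $w_0\in(0,1)$. This value is an average of numbers $\tau_u(w_0)$ with $u\in\mathcal U$, and also an average of numbers $\tau_v(w_0)$ with $v\in\mathcal V$. Consequently, there are $u\in\mathcal U$ and $v\in\mathcal V$ such that

$$
\tau_v(w_0)\le\frac1{2\sigma}\le\tau_u(w_0).
$$

Using the intervals of Lemma 1, apply (9) to $u$ on $[0,w_0]$ and to $v$ on $[w_0,1]$:

$$
E(w_0)^2\ge h_u(w_0)\ge\frac{\sigma+\Lambda}{\sigma(1+\sigma)},
$$

$$
\frac{E(1)^2}{E(w_0)^2}\ge\frac{h_v(1)}{h_v(w_0)}\ge\frac\Lambda{\sigma^2}\cdot\frac{\sigma+\sigma^2/\Lambda}{\sigma+1}=\frac{\sigma+\Lambda}{\sigma(1+\sigma)}.
$$

Multiplying these inequalities and using $D^2/\sigma=D\sqrt\kappa$, we obtain

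$$
\frac{1+\rho}{1-\rho}\ge\frac{\sigma+\Lambda}{\sigma(1+\sigma)}=D\sqrt\kappa-\frac{2(D^2-1)}{1+\sigma}.
$$

This proves (6). $\Box$

For the $\ell_q$ norm, $D=n^{|1/2-1/q|}$ [17]. For instance, take the $\ell_1$ or $\ell_\infty$ norm and $\kappa=4n$. Then (6) gives $r_1(\mathcal K_{m,L})\ge\varrho(\kappa/6)$, so no method (5) with $p=1$ accelerates on these classes.

## 3 Optimal lower bound on the convergence rate of general first order methods

In some norms, nonlinear methods do better than (4). For the $\ell_q$ norm with $1<q\le2$, the method of [12] with restarts halves the error in function value every $O(\sqrt{\kappa/(q-1)})$ steps, whatever the value of $D$. In this section we show that there are norms in which no improvement is possible.

**Definition 2.** A *deterministic first order method with $p$ evaluations per step* produces points $x_{t,1},\dots,x_{t,p}$, $t=0,1,\dots$. These are arbitrary functions of the norm, of $m$ and $L$, and of the values and gradients of $f$ at the points of steps $0,\dots,t-1$. In a *randomized* method they may also depend on a random seed. Any estimate of $x^*$ is counted among these points.

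We measure the error relative to that of the origin, which serves as the initial guess.

**Theorem 2.** *Let $\kappa\ge2$ and $1\le D\le\sqrt\kappa$, and let $p,T$ be positive integers. Consider methods with $p$ evaluations per step and the inequalities*

$$
\|x_{t,i}-x^*\|\ge\frac14\,\varrho(D\sqrt\kappa)^t\,\|x^*\|>0,\qquad 0\le t\le T,\quad 1\le i\le p.
\tag{10}
$$

*(i) There is a norm on $\mathbf R^n$ satisfying (3), with $n$ bounded by a polynomial in $\kappa,p,T$, such that every deterministic method satisfies (10) for some quadratic $f\in\mathcal F_{m,L}$.*

*(ii) There are a finite $n$ and a norm on $\mathbf R^n$ satisfying (3) such that every randomized method satisfies (10) with probability at least $1/2$ for some $f\in\mathcal F_{m,L}$.*

The factor in part (i) is exact. In any norm satisfying (3), Chebyshev iteration on $[m,LD^2]$ guarantees $\|x_t-x^*\|\le2D\varrho(D\sqrt\kappa)^t\|x^*\|$ for quadratic functions.

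For $D=\sqrt\kappa$ and sufficiently large $T$, inequality (10) shows that relative accuracy $\epsilon$ requires at least $\frac{\kappa-1}2\ln\frac1{4\epsilon}$ steps. Steepest descent needs $O(\kappa\ln(\kappa/\epsilon))$ steps on $\mathcal F_{m,L}$. Thus, for $\epsilon\le1/(4\kappa)$, the worst-case complexity of this class over all finite-dimensional norms is of order $\kappa\ln(1/\epsilon)$.

To prove the theorem, we use a forest whose vertices are the words of lengths $1,\dots,N+1$ over an alphabet of $M\ge2$ letters. A *path* $\pi=(\omega_0,\dots,\omega_l)$ starts at a one-letter word and appends one letter at a time. We allow the empty path, and we call a path *full* if $l=N$. Any two paths intersect in an initial segment, which may be empty. Norms built from the paths of a tree are familiar in Banach space theory [8].

Fix numbers $k>1$ and $\beta\in[1,k]$, and put $\alpha=1/k$ and $c=(\beta-\alpha)/4$. Define the tridiagonal matrix $J_l$, a variant of Nesterov's matrix [13], by

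$$
z^TJ_lz=\alpha\sum_{j=0}^lz_j^2+2cz_0^2+c\sum_{j=1}^l(z_{j-1}-z_j)^2.
\tag{11}
$$

Given orthonormal vectors $e_\omega$, $\omega\in\pi$, let $\Delta_\pi$ act as $J_l$ on their span and as the identity on its orthogonal complement. For the empty path, $\Delta_\pi=I$. The following lemma is proved in Appendix B.

**Lemma 3.** *Let $\pi,\pi'$ be paths, and let the vectors $e_\omega$, $\omega\in\pi\cup\pi'$, be orthonormal.*

*(a) It holds that $\alpha I\le J_l\le\beta I$ and $\Delta_\pi\le k\Delta_{\pi'}$.*

*(b) Let $N\ge k$, $\rho_1=\varrho(\sqrt{\beta k})$ and $\xi_j=\rho_1^j+\rho_1^{2N+1-j}$ for $0\le j\le N$. Then $\xi_0\ge\dots\ge\xi_N>0$, $J_N\xi=(\gamma,0,\dots,0)^T$ for some $\gamma$, and*

$$
\sum_{j=t}^N\xi_j^2\ge\frac12\rho_1^{2t}|\xi|^2,\qquad 0\le t\le N/2.
\tag{12}
$$

*If, in addition, $\pi$ is full and $x=\sum_j\xi_je_{\omega_j}$, then $x^T\Delta_{\pi'}x\le4.1|\xi|^2$.*

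*Proof of Theorem 2:* We take $L=1$ and set

$$
\theta=1-\frac1{20T},\quad k=\theta\kappa,\quad\beta=\min\{D^2,k\},\quad N=\lceil\max\{2T,\kappa\}\rceil,\quad\varepsilon=\frac1{50T}.
$$

Let $s=D\sqrt\kappa\ge\sqrt2$. Since $\theta s\le\sqrt{\beta k}\le s$, we have

$$
\frac{\rho_1}{\varrho(s)}\ge\frac{\theta s-1}{s-1}\ge1-\frac1{5T}.
$$

This estimate and the choice of $\varepsilon$ give

$$
\rho_1^t\ge0.8\,\varrho(s)^t\quad(0\le t\le T),\qquad k\,\frac{1+\varepsilon}{1-\varepsilon}\le\kappa.
\tag{13}
$$

*Part (i).* Let $d=p(T+1)+N$. Choose $M$, polynomially bounded in $\kappa,p,T$, such that

$$
\zeta\triangleq2\sqrt{\frac{(N+1)d}M}+\frac{2N+2}M\le\frac\varepsilon{2\kappa^2}.
$$

The forest has at most $2M^{N+1}$ vertices. Take $n=\lceil4M^2\ln(2M^{N+1})\rceil$. Hoeffding's inequality for random sign vectors and a union bound give Euclidean unit vectors $u_\omega\in\mathbf R^n$, one for each vertex, with $|u_\omega^Tu_{\omega'}|\le1/M$ for $\omega\ne\omega'$.

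Call a matrix $V=[v_0\ \dots\ v_N]$ with orthonormal columns *admissible* if there is a full path along which $|v_j-u_{\omega_j}|^2\le4d/M$ for all $j$. Define

$$
\Delta_V=I+V(J_N-I)V^T,\qquad\|x\|^2=\max\Bigl\{|x|^2,\ \sup_{V\text{ admissible}}x^T\Delta_Vx\Bigr\}.
$$

Since $\alpha I\le\Delta_V\le\beta I$, this defines a norm satisfying (3). It does not depend on the method.

We check that $\Delta_V\in\mathcal K_{m,L}$ for every admissible $V$. Let $V,V'$ be admissible, with paths $\pi,\pi'$. Let $U$ have the columns $u_\omega$, $\omega\in\pi\cup\pi'$, and let $e_\omega$ be the corresponding columns of $U(U^TU)^{-1/2}$, which are orthonormal. In the spectral norm,

$$
|U(U^TU)^{-1/2}-U|\le|U^TU-I|\le(2N+2)/M.
$$

Hence $V$ is within $\zeta$ of $[e_{\omega_0}\ \dots\ e_{\omega_N}]$, and $|\Delta_V-\Delta_\pi|\le2\kappa\zeta\le\varepsilon/\kappa$. As $\Delta_\pi\ge I/\kappa$, it follows that

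$$
(1-\varepsilon)\Delta_\pi\le\Delta_V\le(1+\varepsilon)\Delta_\pi.
$$

The same holds for $V'$ and $\pi'$. Lemma 3(a) and (13) now give $\Delta_{V'}\le\kappa\Delta_V$. Also, $I\le\kappa\Delta_V$. Thus $\|x\|^2/\kappa\le x^T\Delta_Vx\le\|x\|^2$, as required.

The function $f_V(x)=\frac12x^T\Delta_Vx-\gamma v_0^Tx$ has the minimizer $x^*=V\xi$. The preceding estimates and Lemma 3(b) give

$$
\|x^*\|\le\sqrt{1+\varepsilon}\,\bigl(\sqrt{4.1}+\sqrt\kappa\,\zeta\bigr)|\xi|\le2.1|\xi|.
\tag{14}
$$

Given a deterministic method, we choose $V$ by a resisting oracle [11]. Suppose that $\omega_j,v_j$ have been chosen for $j<t$, and that the method has produced the points of steps $0,\dots,t$. Let $P$ be the orthogonal projector onto the span of these points and of $v_0,\dots,v_{t-1}$. Its rank is at most $d$.

There are $M$ candidates for $\omega_t$, and the Gram matrix of their vectors $u_\omega$ has spectral norm at most $2$. Hence the sum of $|Pu_\omega|^2$ over the candidates is at most $2d$. Select $\omega_t$ with $|Pu_{\omega_t}|^2\le2d/M<1$, and let $v_t$ be the unit vector in the direction of $(I-P)u_{\omega_t}$. Then

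$$
|v_t-u_{\omega_t}|^2=2-2\sqrt{1-|Pu_{\omega_t}|^2}\le4d/M.
$$

For $T<t\le N$, continue in the same way without new points.

The points of step $t$ are orthogonal to $v_t,\dots,v_N$, whatever the later choices are. Since $J_N$ is tridiagonal, the value and gradient of $f_V$ at these points depend only on $v_0,\dots,v_t$. They can therefore be returned to the method before $v_{t+1}$ is chosen, and all answers agree with the final function $f_V$. By (12),

$$
\|x_{t,i}-x^*\|\ge|x_{t,i}-x^*|\ge\rho_1^t|\xi|/\sqrt2.
$$

Together with (13) and (14), this proves (10).

*Part (ii).* We make the function locally independent of coordinates which are very small, a device used against randomized methods in [2,19]. The transition must be slow enough to keep the Hessian close to the convex hull of the matrices $\Delta_\pi$.

Let $\mathbf R^n$ have an orthonormal basis $e_\omega$ indexed by all vertices, with $M$ to be chosen below. Put $\|x\|^2=\max_\pi x^T\Delta_\pi x$, where the maximum is over paths of all lengths, including the empty path. This norm satisfies (3).

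Fix a full path $\pi$. Let $\pi_j=(\omega_0,\dots,\omega_j)$, with $\pi_{-1}$ empty, and define

$$
z_j=e_{\omega_j}^Tx,\quad z_{-1}=0,\quad a_j=(z_{j-1}^2+z_j^2)^{1/2},\quad H_j=\Delta_{\pi_j}-\Delta_{\pi_{j-1}}.
$$

By (11), the form $x^TH_jx$ depends only on $z_{j-1},z_j$. Also, $|H_j|\le\kappa$.

Fix a smooth $\psi:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $R\ge1$, put $\delta_{N+1}=\xi_N/(100|\xi|)$ and $\delta_j=\delta_{j+1}\exp(-R)$. For $x\ne0$, define

$$
\psi_j(x)=\psi\Bigl(\frac1R\ln\frac{a_j}{\delta_j|x|}\Bigr),\qquad\chi_j=1-\prod_{i=j}^N\psi_i,
$$

with $\psi_j=1$ when $a_j=0$. Let $F_\pi(0)=0$ and

$$
F_\pi(x)=\frac12|x|^2+\frac12\sum_{j=0}^N\chi_j(x)\,x^TH_jx-\gamma z_0.
$$

This function is smooth away from the origin. It is continuously differentiable everywhere, because its nonlinear part is homogeneous of degree two.

Below, $C$ denotes constants depending only on $\psi$. The derivatives of $\psi_i$ vanish unless $\delta_i|x|\le a_i\le\delta_{i+1}|x|$. Since $a_i\le|x|$, they satisfy

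$$
|\nabla\psi_i|\le\frac C{Ra_i},\qquad|\nabla^2\psi_i|\le\frac C{Ra_i^2}.
$$

If $a_j>\delta_{j+1}|x|$, then $\chi_j=1$ near $x$. Otherwise, $a_j\le a_i$ for every $i\ge j$ at which a derivative of $\psi_i$ is nonzero. In both cases,

$$
a_j|\nabla\chi_j|+a_j^2|\nabla^2\chi_j|\le CN^2/R.
$$

Since $|H_jx|\le\kappa a_j$ and $|x^TH_jx|\le\kappa a_j^2$, it follows that

$$
|\nabla^2F_\pi-\bar\Delta|\le C\kappa N^3/R,\qquad\bar\Delta=I+\sum_{j=0}^N\chi_jH_j.
$$

Choose $R$, independently of $M$, so that this bound is at most $\varepsilon/\kappa$. As $1\ge\chi_0\ge\dots\ge\chi_N\ge0$, the matrix $\bar\Delta$ is a convex combination of $\Delta_{\pi_{-1}},\dots,\Delta_{\pi_N}$. Lemma 3(a) then gives, for $x\ne0$ and all $h$,

$$
\frac{1-\varepsilon}k\|h\|^2\le h^T\nabla^2F_\pi(x)h\le(1+\varepsilon)\|h\|^2.
$$

Integrating along segments which avoid the origin, and using continuity and (13), we find that $f_\pi=F_\pi/(1+\varepsilon)$ belongs to $\mathcal F_{m,L}$. Near the point $x^*=\sum_j\xi_je_{\omega_j}$ we have $\psi_N=0$, so all $\chi_j$ equal $1$. By Lemma 3(b), this point is the minimizer, and $\|x^*\|\le2.1|\xi|$.

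Now fix the seed of the method and draw a full path $\pi$ uniformly. Let $f_\pi^{(t)}$ be obtained from $f_\pi$ by replacing $\psi_j$ with $1$ for $j>t$. It depends only on $\omega_0,\dots,\omega_t$. Consider the simulated run in which step $t$ is answered using $f_\pi^{(t)}$.

A point $y$ of step $t$ in this run depends only on $\omega_0,\dots,\omega_{t-1}$. Given these vertices, each $\omega_j$ with $j\ge t$ is uniform on a set of at least $M$ vertices. Hence, for $y\ne0$, the inequality

$$
|e_{\omega_j}^Ty|<\delta_0|y|/2
\tag{15}
$$

fails with probability at most $4/(M\delta_0^2)$. Take $M\ge8p(T+1)(N+1)/\delta_0^2$. With probability at least $1/2$, (15) holds for all nonzero points of every step $t\le T$ and all $j\ge t$.

On this event, $f_\pi=f_\pi^{(t)}$ near each nonzero point of step $t$. Their values and gradients also agree at the origin. By induction, the simulated run is the true run.

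Let $y$ be a point of step $t$. If $|y|\ge2|\xi|$, then $|y-x^*|\ge|\xi|$. Otherwise, (15) gives $|e_{\omega_j}^Ty|\le\xi_j/100$ for $j\ge t$. In either case, (12) yields

$$
\|y-x^*\|\ge0.99\,\rho_1^t|\xi|/\sqrt2.
$$

Since $0.99\cdot0.8/(2.1\sqrt2)>1/4$, we obtain (10). Averaging over the seed shows that some fixed $\pi$ gives (10) with probability at least $1/2$. $\Box$

## 4 Optimal convergence rate of fixed-parameter methods with parallel gradient evaluations

We return to the methods (5) in a fixed dimension and let $p$ grow. For a compact set $\mathcal K$ of positive definite matrices, define

$$
\kappa(\mathcal K)=\max_{\Delta_1,\Delta_2\in\mathcal K}\lambda_{\max}(\Delta_1^{-1}\Delta_2).
$$

The number $\ln\kappa(\mathcal K)$ is the diameter of $\mathcal K$ in the Thompson metric. In every norm, $\kappa(\mathcal K_{m,L})\le L/m$.

**Theorem 3.** *For every nonempty compact convex set $\mathcal K$ of positive definite $n\times n$ matrices,*

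$$
\inf_{p\ge1}r_p(\mathcal K)=\varrho\bigl(\sqrt{\kappa(\mathcal K)}\bigr).
$$

The proof uses the following case of the Bernstein–Walsh theorem in several variables, due to Siciak [16]; see also [10].

**Lemma 4 ([16]).** *Let $K\subset\mathbf R^\nu$ be compact and convex, with nonempty interior. For $z\in\mathbf C^\nu$, let $\Phi_K(z)$ be the supremum of $|P(z)|^{1/\deg P}$ over nonconstant polynomials with $|P|\le1$ on $K$. If $R>1$ and $F$ is holomorphic on $\{\Phi_K<R\}$, then*

$$
\limsup_{d\to\infty}\Bigl(\inf_{\deg P\le d}\max_K|F-P|\Bigr)^{1/d}\le1/R.
$$

*Proof of Theorem 3:* Write $k=\kappa(\mathcal K)$ and $\rho^*=\varrho(\sqrt k)$. If $k=1$, then $\mathcal K$ is a single matrix and Newton's method has the form (5). Suppose that $k>1$.

For the lower bound, choose $\Delta_1,\Delta_2\in\mathcal K$ and a unit vector $v$ with $\Delta_2v=k\Delta_1v$. Put

$$
\Delta_\lambda'=\Delta_1+\frac{\lambda-1}{k-1}(\Delta_2-\Delta_1).
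$$

Then $\Delta'_\lambda\in\mathcal K$ for $\lambda\in[1,k]$, and $\Delta'_0v=0$. Run (5) from $X_0=0$ with $\nabla f(x)=\Delta'_\lambda(x-v)$. The function $P_t(\lambda)=v^T(v-x_t)$ is a polynomial of degree at most $t$, with $P_t(0)=1$. It grows at most exponentially in $t$, uniformly on $[1,k]$.

The Green function of the complement of $[1,k]$, with pole at infinity, equals $-\ln\rho^*$ at the origin. If $\mu$ is the harmonic measure of this domain at the origin, subharmonicity gives

$$
0=\ln|P_t(0)|\le-t\ln\rho^*+\int\ln|P_t|\,d\mu.
$$

Divide by $t$ and apply Fatou's lemma to the upper limit. This shows that the worst-case factor of the method is at least $\rho^*$.

For the upper bound, regard $\mathcal K$ as a convex body in its affine hull. Let $\hat\Delta$ be a singular matrix in the complexification of this hull, with $\hat\Delta v=0$ for some nonzero $v\in\mathbf C^n$. The linear functional $\ell(\Delta)=\bar v^T\Delta v$ vanishes at $\hat\Delta$. By the definition of $k$, it maps $\mathcal K$ into an interval $[a,ka]$ with $a>0$. Composing $\ell$ with the Chebyshev polynomials of this interval gives $\Phi_{\mathcal K}(\hat\Delta)\ge1/\rho^*$.

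Thus the entries of $\Delta^{-1}$ are holomorphic on $\{\Phi_{\mathcal K}<1/\rho^*\}$. Fix $\rho\in(\rho^*,1)$. By Lemma 4, for every sufficiently large $d$ there is a matrix $S(\Delta)$, whose entries are real polynomials of degree less than $d$ in the entries of $\Delta$, such that

$$
|I-S(\Delta)\Delta|\le\rho^d\qquad\forall\Delta\in\mathcal K.
$$

It remains to realize $S$ by a method (5). Introduce registers $z^0,\dots,z^{d-1}$, with $z^0_{t+1}=\nabla f(x_t)$. For $j\ge1$, let $z^j_{t+1}$ list the vectors

$$
\nabla f(x_t+\eta e_i)-\nabla f(x_t)=\eta\Delta e_i,
$$

where $\eta$ runs over the entries of $z^{j-1}_t$ and $e_i$ over the standard basis. For $t>j$, the register $z^j_t$ contains all products of $j$ entries of $\Delta$ with one entry of $\nabla f(x_{t-j-1})$.

Include $x_t$, the registers and their $d$ previous values in the state. For $t\ge d$, the vector $S(\Delta)\nabla f(x_{t-d})$ is then a fixed linear function of the state. Hence there is a method (5) which satisfies

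$$
x_{t+1}=x_{t-d}-S(\Delta)\nabla f(x_{t-d}),\qquad t\ge d.
$$

Its worst-case factor is at most $\rho^{d/(d+1)}$. Letting $d\to\infty$ and $\rho\downarrow\rho^*$ completes the proof. $\Box$

The number of evaluations in this construction is very large, and its transient depends on the dimension. Theorem 3 describes the reach of the class (5) and does not provide a practical method.

## 5 Conclusions

When the condition number is measured in a non-Euclidean norm, the quantity $D\sqrt\kappa$ takes the place of $\sqrt\kappa$. For linear fixed-parameter methods with one gradient per step, the preconditioned heavy ball method is optimal to leading order as $\kappa\to\infty$ in every norm. For general deterministic methods and $\kappa\ge2$, its factor is the exact dimension-free optimum on quadratic functions, in the worst case over norms within distance $D$ of the Euclidean one. At $D=\sqrt\kappa$ this factor is $(L-m)/(L+m)$.

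In the Euclidean case, the fixed-dimensional asymptotic bound of [18] agrees with Nesterov's high-dimensional bound. Theorems 2 and 3 show that, for linear methods with parallel evaluations, this agreement fails in general norms. We have not determined whether randomized methods can accelerate on quadratic functions in every norm, or whether time-varying linear methods with one gradient per step can improve on Theorem 1.

## Appendix A: Proof of Lemma 2

Both convex hulls are compact and consist of matrices of trace one. If they are disjoint, the separation theorem gives a symmetric matrix $H$ which, after adding a multiple of $I$, satisfies

$$
u^THu>0>v^THv\qquad\forall u\in\mathcal U,\ v\in\mathcal V.
$$

Let $|x|_\eta^2=x^T(I+\eta H)x$ for small $\eta>0$, and consider the sphere $|x|=1$.

Where $x^THx>0$, we have $\|x\|\le D<D|x|_\eta$. The rest of the sphere is compact and disjoint from $\mathcal U$, so the same strict inequality holds there for small $\eta$. In the same way, $|x|_\eta<\|x\|$ on the whole sphere for small $\eta$. By compactness, the Euclidean norm $|\cdot|_\eta$ approximates $\|\cdot\|$ with distortion less than $D$. This contradicts the minimality of $D$. $\Box$

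## Appendix B: Proof of Lemma 3

(a) Since $\beta-\alpha=4c$, formula (11) can also be written as

$$
z^TJ_lz=\beta\sum_{j=0}^lz_j^2-2cz_l^2-c\sum_{j=1}^l(z_{j-1}+z_j)^2.
\tag{16}
$$

The bounds on $J_l$ follow from (11) and (16).

Let $z_0,\dots,z_h$ be the coordinates of a vector $x$ along $\pi\cap\pi'$. Expand $x^T(k\Delta_{\pi'}-\Delta_\pi)x$, using (11) for $\pi'$ and (16) for $\pi$. All terms containing $c$ are nonnegative. In the remaining terms, a squared coordinate has the coefficient

- $1-\beta$ on $\pi\cap\pi'$,
- $k-\beta\ge0$ on $\pi\setminus\pi'$,
- $0$ on $\pi'\setminus\pi$,
- $k-1>0$ on the orthogonal complement of both paths.

If the paths are disjoint, the claim follows. Otherwise,

$$
x^T(k\Delta_{\pi'}-\Delta_\pi)x\ge2kcz_0^2+c\sum_{j=1}^h\bigl[k(z_{j-1}-z_j)^2+(z_{j-1}+z_j)^2\bigr]-(\beta-1)\sum_{j=0}^hz_j^2.
$$

We use the identity

$$
k(a-b)^2+(a+b)^2=\frac{\bigl((k+1)a-(k-1)b\bigr)^2+4kb^2}{k+1}.
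$$

It shows that the $j$th bracket, multiplied by $c$, is at least $\frac{4kc}{k+1}z_j^2$. Since $4kc=k\beta-1$ and $k\ge\beta$,

$$
\frac{4kc}{k+1}-(\beta-1)=\frac{k-\beta}{k+1}\ge0,\qquad2kc\ge\frac{\beta^2-1}2\ge\beta-1.
$$

Thus every negative term is compensated, and $\Delta_\pi\le k\Delta_{\pi'}$.

(b) Extend the formula for $\xi_j$ to $j=N+1$, so that $\xi_{N+1}=\xi_N$. Since $\rho_1+\rho_1^{-1}=2+\alpha/c$, rows $1,\dots,N$ of $J_N\xi$ vanish. The sequence is positive and convex with $\xi_{N+1}=\xi_N$, and hence nonincreasing. It also satisfies $\xi_{j+1}\ge\rho_1\xi_j$. Therefore, for $t\le N/2$,

$$
\sum_{j=t}^N\xi_j^2\ge\rho_1^{2t}\sum_{j=0}^{N-t}\xi_j^2\ge\frac12\rho_1^{2t}|\xi|^2.
$$

Along any path $\pi'$, the coordinates of $x=\sum_j\xi_je_{\omega_j}$ are nonincreasing and lie in $[0,\xi_0]$. Their squared differences therefore sum to at most $\xi_0^2$, and (11) gives

$$
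x^T\Delta_{\pi'}x\le|\xi|^2+3c\xi_0^2.
$$

Furthermore, $c(1-\rho_1^2)=\rho_1\sqrt{\alpha\beta}\le1$ and $\rho_1\le\varrho(k)\le\exp(-2/k)$. As $N\ge k$,

$$
|\xi|^2\ge\xi_0^2\,\frac{1-\rho_1^{2N+2}}{1-\rho_1^2}\ge\bigl(1-\exp(-4)\bigr)c\,\xi_0^2.
$$

The last two displays give $x^T\Delta_{\pi'}x\le4.1|\xi|^2$. $\Box$
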